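\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\def\rr{\mathbb{R}}
\def\zz{\mathbb{Z}}
\def\ee{\mathbb{E}}
\def\pp{\mathbb{P}}
\def\ff{\mathbb{F}}
\def\one{\mathbf{1}}
\def\Lip{\mathrm{Lip}}
\def\Var{\mathrm{Var}}
\def\dd{\mathrm{d}}

\title{Concentration created by observational noise in dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $y_j=x_j+\varepsilon\xi_j$ be a stationary orbit corrupted by independent noise. Maldonado proved that concentration inequalities pass from $(x_j)$ to $(y_j)$. We ask whether they pass back. For any map with a horseshoe, such as the doubling map, we construct an invariant measure that violates the variance inequality, although its observations satisfy the exponential inequality under Gaussian noise of every positive amplitude. If the amplitude is fixed in advance, the measure can be chosen so that no isomorphic process in Euclidean space satisfies the variance inequality. On the other hand, we construct a Kolmogorov system that no i.i.d.\ noise makes concentrated in any bounded Euclidean model, and we prove that the inequalities do pass back for exponentially expansive maps under small bounded noise.
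\end{abstract}
\maketitle

\section{Introduction}

A measured time series mixes two sources of randomness, the dynamics and the measuring device. In the observational noise model the record is $y_j=T^jx+\varepsilon\xi_j$, where $x$ is drawn from an invariant measure and the errors $\xi_j$ are i.i.d. When such a record has small fluctuations, it is tempting to credit the dynamics. This paper examines whether that is justified.

Concentration inequalities control the fluctuations of all separately Lipschitz observables at once. The weakest one considered here bounds the variance, and the strongest is exponential. For systems modeled by Young towers with exponential tails they were proved in \cite{CCS} and \cite{CG}. Maldonado \cite{Mal} showed that they pass from a system to its noisy observations, and a similar transfer for heteroscedastic noise appears in \cite{LMTV}. We ask about the opposite direction, which does not seem to have been studied.
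\begin{quote}
\textsl{If the observed system satisfies a concentration inequality, must the underlying system satisfy one?}
\end{quote}
One might expect so. Independent noise can only increase the variance of a linear observable, and for a given noise the law of $(y_j)$ determines the law of the orbit.

The answer is no for every map with a horseshoe, under a class of noises that includes all non-degenerate Gaussians and all sufficiently wide uniform laws on balls. A single invariant measure can violate the variance inequality while its observations satisfy the exponential inequality for all these noises. For a fixed noise, the concentration can be created from a system that violates the variance inequality after every measurable change of coordinates. These measures are built for the purpose; we make no such claim for SRB measures.

The phenomenon has limits. It does not occur for exponentially expansive maps under small bounded noise, the regime in which Lalley and Nobel \cite{Lal,LN} can remove the noise. Exponential concentration of the observations always forces the Kolmogorov property. That property is not sufficient, even if we may choose both the noise and the bounded coordinates in which the system is observed. This contrasts with a recent qualitative result, by which the Kolmogorov systems are exactly the Markov quasi-images of a Bernoulli shift \cite{Univ}. That notion allows any stationary coupling and asks for no fluctuation bound.

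Our main construction iterates Shamir's secret sharing \cite{Sha} over infinitely many time scales. As McEliece and Sarwate \cite{MS} observed, that scheme both hides a secret and corrects errors. Here error correction destroys concentration, and secrecy restores it once noise is added. We also borrow the hiding of bits in parities \cite{Wyn}, the scale-by-scale comparison of names \cite{Orn}, a decomposition in the manner of Kalikow \cite{Kal}, and the thinning of renewal processes \cite{AS}. The step from finitary codings to concentration is due to Chazottes, Gallo and Takahashi \cite{CGT}.

Section 2 contains definitions and examples. In Section 3 we prove that noise can create concentration and deduce the existence of a critical amplitude. Section 4 treats the situations in which it cannot.

\section{Generalities}

\subsection{Dynamical systems as stochastic processes}

Let $X\subset\rr^d$ be compact, $T:X\to X$ a Borel map and $\mu$ an invariant probability measure. We identify $(X,T,\mu)$ with the stationary process $(x_j)_{j\in\zz}$ such that $x_0\sim\mu$ and $x_{j+1}=Tx_j$. The shift on any sequence space is denoted by $\sigma$.

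The system is \textsl{Bernoulli} if this process is isomorphic to an i.i.d.\ one. It is \textsl{Kolmogorov} if it has no non-trivial factor of zero entropy. A finite-valued process with trivial tail $\sigma$-field is Kolmogorov. By an \textsl{extension} of the system we mean a stationary process, with values in some Euclidean space, that has $(x_j)$ as a factor. This covers the system itself and all its isomorphic copies in Euclidean spaces.

Let $\Sigma_M\subset\{0,1\}^{\zz}$ be the set of sequences in which any two ones are at distance at least $M$.

\begin{defi}
The map $T$ \textsl{has a horseshoe} if there are $M\ge1$, $A>0$, $\lambda\in(0,1)$ and $\pi:\Sigma_M\to X$ such that $\pi\circ\sigma=T\circ\pi$, the map $\omega\mapsto(\pi(\sigma^j\omega))_{j\in\zz}$ is injective, and for all $r\ge0$
\begin{equation}\label{holder}
|\pi(\omega)-\pi(\omega')|\le A\lambda^r\quad\text{whenever }\omega_i=\omega'_i\text{ for all }|i|<r .
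\end{equation}
\end{defi}

A stationary process $\omega$ in $\Sigma_M$ then defines an invariant measure, through $x_j=\pi(\sigma^j\omega)$. The orbits with $\omega_0=0$ and those with $\omega_0=1$ form disjoint compact subsets of $X^{\zz}$. Hence there are $r_0$ and a Lipschitz function $\psi$ with values in $[0,1]$ such that
\begin{equation}\label{reader}
\omega_j=\psi(x_{j-r_0},\dots,x_{j+r_0}).
\end{equation}

\subsection{Observational noise}

Let $(\xi_j)$ be i.i.d.\ in $\rr^d$ and independent of $(x_j)$. The \textsl{observed system} with amplitude $\varepsilon>0$ is the process $y_j=x_j+\varepsilon\xi_j$.

\begin{defi}
The noise is \textsl{admissible} if $\varepsilon\xi_0$ has an upper semicontinuous density $f$ and, for some $c,C,\beta>0$,
\begin{enumerate}
\item[(N1)] $\ee\, e^{c|\xi_0|^2}<\infty$;
\item[(N2)] $\int(1+|y|)\big(f(y)-\inf_{|u|\le\delta}f(y+u)\big)\dd y\le C\delta^\beta$ for all $\delta>0$;
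\item[(N3)] $\int\inf_{x\in X}f(y-x)\,\dd y>0$.
\end{enumerate}
\end{defi}

\subsection{Examples}

\begin{ex}
The doubling map $x\mapsto2x\bmod1$ on $[0,1]$ has a horseshoe, with $M=2$ and $\pi(\omega)=\sum_{i\ge0}\omega_i2^{-i-1}$.
\end{ex}

\begin{ex}
A diffeomorphism with a transversal homoclinic orbit to a hyperbolic fixed point has a horseshoe on a suitable compact invariant set. This is the Birkhoff--Smale theorem: each symbol $1$ stands for an excursion along the homoclinic orbit, and $\pi$ is obtained by shadowing. It applies to Smale's solenoid and to the H\'enon map with parameters $1.4$ and $0.3$ \cite{MiS}.
\end{ex}

\begin{ex}
Standard Gaussian noise is admissible for every $\varepsilon>0$. Uniform noise on the closed unit ball is admissible when $X$ lies in a ball of radius smaller than $\varepsilon$.
\end{ex}

\subsection{Concentration inequalities}

For a real function $K$ of $n$ variables, let $\Lip_j(K)$ be its Lipschitz constant in the $j$-th variable, uniformly in the others. Below, $C$ denotes a constant that may change from line to line.

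\begin{defi}
A stationary process $(V_j)$ satisfies the \textsl{exponential inequality} if there is $C$ such that, for all $n$ and all separately Lipschitz $K=K(V_0,\dots,V_{n-1})$,
\begin{equation}\label{exp}
\ee\, e^{K-\ee K}\le e^{C\sum_j\Lip_j(K)^2}.
\end{equation}
It satisfies the \textsl{polynomial inequality} with moment $q\ge2$ if instead
\begin{equation}\label{poly}
\ee|K-\ee K|^q\le C\Big(\sum_j\Lip_j(K)^2\Big)^{q/2}.
\end{equation}
The case $q=2$ is the \textsl{variance inequality}.
\end{defi}

Each of these inequalities implies the variance inequality. An i.i.d.\ sequence with (N1) satisfies \eqref{exp}, by the usual martingale argument (see \cite{DGW}).

\begin{defi}
A stationary process is \textsl{rapidly coded} if it has the law of $(\Phi(\sigma^jU))_{j\in\zz}$, where $U$ is an i.i.d.\ sequence, $\Phi(u)=\Phi(u')$ whenever $u'$ agrees with $u$ on $[-\rho(u),\rho(u)]$, and the radius $\rho(U)$ has moments of all orders.
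\end{defi}

Suppose that $V'$ is computed from a rapidly coded process, and from further i.i.d.\ variables, by a shift-invariant rule whose radius $\rho'$ has all moments. Then $V'$ is rapidly coded, because the total radius exceeds $2t$ with probability at most $\pp(\rho'>t)+(2t+1)\pp(\rho>t)$.

\begin{lemma}[\cite{CGT}]\label{coding}
If $(V_j)$ is rapidly coded, there is $C$ such that $\ee\,e^{G-\ee G}\le e^{C\sum_j\delta_j^2}$ for every function $G=G(V_0,\dots,V_{n-1})$ that changes by at most $\delta_j$ when its $j$-th variable is changed.
\end{lemma}

\begin{proof}
We recall the argument. Marton's inequality \cite[Theorem 8.6]{BLM} states that a function of independent variables with $G(u')-G(u)\le\sum_ic_i(u)\one_{u_i\ne u_i'}$ for all $u,u'$, where $c_i\ge0$, satisfies $\log\ee\,e^{G-\ee G}\le\frac12\ee\sum_ic_i^2$. It extends to bounded functions of countably many variables by conditioning on finitely many of them.

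Put $\rho_j=\rho(\sigma^jU)$, $I_j=[j-\rho_j,j+\rho_j]\cap\zz$ and $c_i=\sum_j\delta_j\one_{i\in I_j}$. Then
\[
\ee\sum_ic_i^2=\sum_{j,k}\delta_j\delta_k\,\ee|I_j\cap I_k|\le\sum_j\delta_j^2\cdot\sum_k\ee|I_0\cap I_k| .
\]
Since $|I_0\cap I_k|\le(2\rho_0+1)\one_{|k|\le2\rho_0}+(2\rho_k+1)\one_{|k|\le2\rho_k}$, the last sum is finite.
\end{proof}

\section{Main theorem \& corollary}

\begin{thm}\label{main}
Let $T$ have a horseshoe.
\begin{enumerate}
\item[(a)] There is an invariant measure such that the system violates the variance inequality, while the observed system satisfies the exponential inequality for every admissible noise.
\item[(b)] Given an admissible noise, there is an invariant measure such that every extension of the system violates the variance inequality, while the observed system satisfies the exponential inequality. This system is not Bernoulli, and its observations at all sufficiently small amplitudes violate the variance inequality.
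\end{enumerate}
\end{thm}

\begin{rem}
The constant in \eqref{exp} depends on the noise. In (a), for Gaussian noise, it is finite for each $\varepsilon>0$ and necessarily diverges as $\varepsilon\to0$.
\end{rem}

We first replace additive noise by erasures, and then construct the two measures.

\subsection{Reduction to erasures}

For $h\in(0,1)$, let $\omega^h$ be obtained from $\omega$ by replacing each symbol with $*$ independently with probability $h$. Although every $y_j$ may depend on all the symbols, the observations can be simulated from $\omega^h$ when $h$ is small.

\begin{lemma}\label{erasure}
Given a horseshoe and an admissible noise, there is $h\in(0,1)$ with the following property. If $\omega$ is a stationary process in $\Sigma_M$ and $\omega^h$ is rapidly coded, then the observed system is rapidly coded and satisfies \eqref{exp}.
\end{lemma}

\begin{proof}
\textsl{Step 1: each observation reads finitely many symbols.} For $r\ge0$ set
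\[
f_r(y\mid\omega)=\inf\{f(y-\pi(\omega')):\ \omega'\in\Sigma_M,\ \omega'_i=\omega_i\text{ for }|i|<r\}.
\]
The function $f_0$ does not depend on $\omega$, and has mass $a>0$ by (N3). By \eqref{holder} and (N2), $f_r$ increases almost everywhere to $f(\cdot-\pi(\omega))$, and
\[
\int(1+|y|)(f_r-f_{r-1})\,\dd y\le C_0\theta^r,\qquad\theta=\lambda^\beta .
\]
Let $d_r=\int(f_r-f_{r-1})$, and choose $r_1\ge1$ with $\sum_{r>r_1}C_0\theta^r\le a/3$. Define weights
\[
w_0=a/3,\qquad w_r=C_0\theta^r\ \ (r>r_1),\qquad w_{r_1}=1-w_0-\sum_{r>r_1}w_r\ge1/3,
\]
the other weights being zero. Put $\nu_0=f_0/a$ and
\begin{align*}
w_r\nu_r&=f_r-f_{r-1}+(w_r-d_r)\nu_0\qquad(r>r_1),\\
w_{r_1}\nu_{r_1}&=f_{r_1}-\Big(w_0+\sum_{r>r_1}(w_r-d_r)\Big)\nu_0 .
\end{align*}
The $\nu_r$ are probability densities with uniformly bounded first moments, and $\sum_rw_r\nu_r=f(\cdot-\pi(\omega))$. Each $\nu_r$ depends only on $(\omega_i)_{|i|<r}$; for $r=r_1$ this uses $\sum_{r>r_1}d_r=1-\int f_{r_1}$.

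We may therefore generate the observations as follows. Take $(R_j)$ i.i.d.\ with law $(w_r)$, independent of $\omega$, and set
\[
D_j=\big(R_j,(\omega_{j+i})_{|i|<R_j}\big).
\]
Then draw the $y_j$ independently from the densities $\nu_{D_j}$ specified by the $D_j$.

\textsl{Step 2: an i.i.d.\ set of symbols is never read.} Call a site $s$ \textsl{free} if $R_j\le|j-s|$ for all $j$. With $F(r)=\pp(R_0\le r)$, this has probability $b=\prod_jF(|j|)>0$. Moreover
\[
u_n:=\pp(n\text{ free}\mid0\text{ free})=\frac{b}{\prod_jF(\max(|j|,|j-n|))},
\qquad\text{so}\qquad b\le u_n\le b+C\theta^{n/2}.
\]
Free sites are regeneration points. Indeed, given that $0$ and $n$ are free, the variables $R_1,\dots,R_n$ determine the free sites in between. They are independent of $(R_{n+j})_{j\ge1}$, which has the law of $(R_j)_{j\ge1}$ given that $0$ is free.

Choose $h$ so small that $h\sum_{l\ge0}(1-h)^{-l-1}(u_l-b)<b$, and let $\gamma_n=h(1-h)^{n-1}$. Then
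\[
v_n:=u_n-\sum_{m=1}^n\gamma_mu_{n-m}\ge(1-h)^n\Big(b-h\sum_{l=0}^{n-1}(1-h)^{-l-1}(u_l-b)\Big)>0 .
\]
Start from a free site and move to the right. On meeting a free site at distance $n$, stop with probability $\gamma_n/(\gamma_n+v_n)$. By induction, the probability of meeting a free site at distance $n$ without having stopped earlier is $u_n-\sum_{m<n}\gamma_mu_{n-m}=\gamma_n+v_n$. So we stop at distance $n$ with probability $\gamma_n$.

Restart after each stop. Given that $0$ is free, this writes $(R_j)_{j\ge1}$ as a concatenation of i.i.d.\ words $W$ with geometric lengths. A word of length $n$ satisfies $W_j\le\min(j,n-j)$.

Now fill each gap $(s,s']$ between consecutive erased sites of $\omega^h$ with an independent copy of $W$ conditioned to have length $s'-s$. The resulting process $R'$ is a factor of an i.i.d.\ process, hence mixing, and it is independent of $\omega$. Given that $0$ is erased, the $R'_j$ with $j\ge1$ are independent, and $R_j'$ has the law of $R_0$ conditioned on $R_0\le j$. Shifting to $+\infty$ shows that $R'$ has the law of $R$.

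We may thus take $R=R'$. For $s<j\le s'$, the variable $D_j$ then involves only symbols in $(s,s')$, which are not erased. Hence $(D_j)$ and $(y_j)$ are rapidly coded.

\textsl{Step 3: concentration.} Let $K$ be separately Lipschitz, and put $G=\int K\,\dd\nu_{D_0}\cdots\dd\nu_{D_{n-1}}$. By the bound on first moments, changing $D_j$ changes $G$ by at most $C\,\Lip_j(K)$. Also $\ee(K\mid\omega)=\ee(G\mid\omega)$. Applying \eqref{exp} to the noise, then Jensen's inequality and Lemma \ref{coding}, we get
\[
\ee\,e^{K}\le e^{C\sum\Lip_j(K)^2}\,\ee\,e^{\ee(G\mid\omega)}\le e^{C\sum\Lip_j(K)^2}\,\ee\,e^{G}\le e^{\ee K+C'\sum\Lip_j(K)^2}.\qedhere
\]
\end{proof}

\subsection{One measure for all noises}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We hide slowly varying bits in longer and longer parities.

\textsl{Construction.} Toss a fair coin at each site, and call $i$ a \textsl{carrier} if the $3M$ coins starting at $i$ read $10\cdots0$. The \textsl{type} of a carrier is the distance $g\ge3M$ to the next one. Let $\delta_g>0$ be the probability that a given site is a carrier of type $g$. Choose integers $\ell_g\ge g$ with
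\begin{equation}\label{ell}
\delta_g\Big\lfloor\frac{\ell_g-1}{2g}\Big\rfloor\ge\ell_g^{3/4},
\qquad\text{and put}\qquad
\kappa_g=e^{-\ell_g^{1/3}},\quad n_g=\big\lceil e^{\ell_g^{1/2}}\big\rceil .
\end{equation}
Independently for each $g$, give each site a $g$-mark with probability $\kappa_g$. Also take an independent stationary binary chain $(\eta^g_i)$ which, at each step, is replaced by a fresh fair bit with probability $1/n_g$ and otherwise keeps its value.

A carrier $i$ of type $g$ is a \textsl{head} if it has a $g$-mark and no other site within distance $\ell_g$ has one. Its \textsl{cell} is the set of carriers of type $g$ in $[i,i+\ell_g)$. Distinct cells are disjoint. Carriers that are not heads receive independent fair bits $\beta_i$. A head $i$ of type $g$ receives the bit $\beta_i$ that makes the sum over its cell equal to $\eta^g_i$ modulo $2$.

Set $\omega_i=1$ and $\omega_{i+M}=\beta_i$ for each carrier $i$, and $\omega_j=0$ elsewhere. Then $\omega\in\Sigma_M$, and the carriers are exactly the sites with $\omega_i=1$ and $\omega_{i-M}=0$.

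\textsl{The erased process is rapidly coded for every $h>0$.} Condition on everything but the bits $\beta_i$. If the bit of a non-head member of a cell is erased, the other bits of that cell are independent and fair. So the law of $\omega^h$ is unchanged if the head of such a cell uses a fresh bit.

With this modification, the bit of a carrier is computed in at most three stages.
\begin{enumerate}
\item Find its type $g$. The radius needed has exponential tails.
\item If it has a $g$-mark, which has probability $\kappa_g$, inspect a window of radius $C\ell_g$.
\item If it is a head and no other bit of its cell is erased, go back to the last refreshment of $\eta^g$.
\end{enumerate}
Along sites $j$ spaced $2g$ apart, the events that $j$ is a carrier of type $g$ with an erased bit are independent and have probability $h\delta_g$. By \eqref{ell}, the third stage is reached with type $g$ with probability at most $e^{-h\ell_g^{3/4}}$, and this event is independent of $\eta^g$. Thus, for every $p\ge1$,
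\[
\ee\rho^p\le C_p\Big(1+\sum_g\kappa_g\ell_g^p+\sum_ge^{-h\ell_g^{3/4}}n_g^p\Big)<\infty .
\]
By Lemma \ref{erasure}, the observed system satisfies \eqref{exp} for every admissible noise.

\textsl{The variance inequality fails.} Fix a large $g$ and drop it from the notation. Let $\Pi_t=0$ unless $t$ is a carrier of type $g$. In that case let $\Pi_t=\prod(-1)^{\beta_i}$, the product being over the carriers of type $g$ in $[t,t+\ell)$. Given everything but the bits, this product has mean zero unless its index set is a union of cells. That happens exactly when $t$ is a head. Hence
\[
\ee(\Pi_t\mid\eta)=\alpha(-1)^{\eta_t},\qquad\alpha=\delta\kappa(1-\kappa)^{2\ell}\ge\tfrac12\ell^{-1/4}\kappa .
\]
For $K=\sum_{t=0}^{n-1}\Pi_t$ it follows that
\[
\Var(K)\ge\alpha^2\sum_{0\le s,t<n}(1-1/n)^{|s-t|}\ge\alpha^2n^2/e .
\]
Each $\Pi_t$ is a function of at most $3\ell$ consecutive symbols, bounded by $1$. Extend it multilinearly and use \eqref{reader}. This makes $K$ a function of at most $2n$ consecutive $x_j$, with $\Lip_j(K)\le C\ell$ and $C$ independent of $g$. The variance inequality would give $\alpha^2n\le C\ell^2$, which contradicts \eqref{ell} as $g\to\infty$.
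\end{proof}

\subsection{A hierarchy of shared secrets}\label{hier}

Let $\ff_k$ be the field with $q_k=2^{k+30}$ elements, and let $S_k=\ff_k^2$. Since $|S_{k+1}|\le q_k^3$, we can fix an injection $s\mapsto\phi_s$ from $S_{k+1}$ into the polynomials over $\ff_k$ of degree at most $3$ with zero constant term. The construction depends on an integer $\ell\ge1$ and on powers of two $N_0,N_1,\dots$ such that
\[
N_0\ge1000L,\quad\text{where }L=M(60\ell+1),\qquad\text{and}\qquad N_{k+1}\ge q_k^2N_k .
\]
We write $m_k=q_kN_k$.

\textsl{Blocks.} Give the sites i.i.d.\ finite integer heights, at least $k$ with probability $1/N_k$ for each $k\ge0$. A site of height at least $k$ is a \textsl{$k$-cut}. An interval $[i,i')$ between consecutive $k$-cuts is a \textsl{$k$-block}. The $k$-blocks inside a $(k+1)$-block are its \textsl{children}. Any finite family of blocks has a common ancestor.

\textsl{Labels.} Each $k$-block carries a label in $S_k$. A $(k+1)$-block with label $s$ draws one uniform $c\in\ff_k$. Each of its children $B$ draws an independent uniform $a_B\in\ff_k$ and receives the label
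\begin{equation}\label{rule}
\big(a_B,\ \phi_s(a_B)+c\big).
\end{equation}
Whatever $s$ is, the label of any single child is uniform. So, given the heights, the laws obtained by giving one block a uniform label and applying \eqref{rule} downwards are consistent. By Kolmogorov's extension theorem they define labels for all blocks, and the construction is stationary. Let $Z^k_j$ be the label of the $k$-block containing $j$.

\textsl{Symbols.} Identify $S_0$ with $\{0,1\}^{60}$. For each $0$-block, draw a uniform binary word made of $60$ groups of $\ell$ letters, conditioned on the parities of the groups spelling the label. Prefix a $1$, and insert $M-1$ zeros after each letter. This gives a \textsl{codeword} of length $L$.

A $0$-block is \textsl{long} if its length is at least $2L$. On a long block, $\omega$ consists of $L$ zeros, the codeword, and then zeros. On the other blocks $\omega$ is zero. Then $\omega\in\Sigma_M$, and the pattern $0^L1$ marks exactly the beginnings of long blocks. Consequently
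\begin{equation}\label{guess}
Z^0_0\text{ equals a function of }\omega\text{ with probability at least }1-2L/N_0\ge0.998 .
\end{equation}

The next lemma says that erasures hide the higher labels.

\begin{lemma}\label{secrecy}
If $N_{k+1}=q_k^2N_k$ for all $k$ and $60(1-h)^\ell\le(32q_0^4)^{-1}$, then $\omega^h$ is rapidly coded.
\end{lemma}

\begin{proof}
Call a $0$-block \textsl{exposed} if it is long and one of its $60$ groups has no erased letter. Call a higher block exposed if at least two of its children are exposed. All other blocks are \textsl{hidden}. Consider a modified labelling, in which the children of a hidden block receive independent uniform labels, while exposed blocks still use \eqref{rule}.

Condition on the heights and on the erased sites. We claim that, starting from a block $B$ with label $s$, both procedures give the same law $Q_B(s)$ to the restriction of $\omega^h$ to $B$, and that $Q_B(s)$ does not depend on $s$ if $B$ is hidden.

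At level $0$ this holds because any $\ell-1$ letters of a group are independent and fair. At a higher level, given the labels $s_{B'}$ of the children, both procedures yield $\bigotimes_{B'}Q_{B'}(s_{B'})$ by induction. This settles the case where $B$ is exposed. If $B$ is hidden, the product depends on the label of at most one child. That label is uniform under both procedures, for every $s$. The claim follows.

Let $e_k$ be the probability that the $k$-block starting at $0$ is exposed, given that $0$ is a $k$-cut. We have $e_0\le60(1-h)^\ell$. The block of level $k+1$ defined in this way consists of i.i.d.\ copies of the block of level $k$. Their number $G$ is independent of them and geometric with mean $q_k^2$. Hence
\[
e_{k+1}\le\ee\binom G2\,e_k^2\le q_k^4e_k^2 .
\]
The numbers $t_k=16q_k^4e_k$ thus satisfy $t_0\le1/2$ and $t_{k+1}\le t_k^2$, so $e_k\le2^{-2^k}$. The $k$-block $B_k$ containing $0$ has the length-biased law. By the Cauchy--Schwarz inequality, it is exposed with probability at most $\sqrt{2e_k}$.

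Almost surely, then, only finitely many $B_k$ are exposed, and the modified labelling is well defined on all blocks. It gives each block a uniform label, independent of the choices made below that block. By the claim it produces the law of $\omega^h$.

Store the random choices of each block at its left endpoint. Let $\tau\ge1$ be the first level at which $B_\tau$ is hidden. In the modified procedure, the symbol at $0$ is determined by the variables within distance $|B_\tau|$ of $0$. Since $N_k=2^{O(k^2)}$, the Cauchy--Schwarz inequality gives
\[
\ee|B_\tau|^p\le C_pN_1^p+C_p\sum_{k\ge1}N_{k+1}^p(2e_k)^{1/4}<\infty .\qedhere
\]
\end{proof}

Without noise, on the contrary, a bit of the label at any level can be read in a way that tolerates a fixed proportion of errors. Let $\bar d$ denote the Hamming distance between words, divided by their length.

\begin{lemma}\label{robust}
For each $k\ge0$ there is $F_k:S_0^{m_k}\to[0,1]$, $1$-Lipschitz for $\bar d$, with the following property. Let $(P_j)$ be random probability vectors on $S_0$, jointly stationary with the construction, such that $\ee P_0(Z_0^0)\ge0.99$. Put
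\[
\Psi_t=\sum_{w\in S_0^{m_k}}F_k(w)\prod_{i=0}^{m_k-1}P_{t+i}(w_i).
\]
Then $\Var\big(\frac1n\sum_{t=0}^{n-1}\Psi_t\big)\ge\frac15$ for all $1\le n\le N_{k+1}/100$.
\end{lemma}

\begin{proof}
For each $l\le k$, divide $[0,m_k)$ into intervals $I$ of length $m_l$. Let $\mathrm{fr}_I(s)$ be the proportion of sites $j\in I$ with $Z^l_j=s$, and set
\[
\Delta_{l,I}=\one\{I\text{ contains an }(l+1)\text{-cut}\}+3\max_s\mathrm{fr}_I(s),\qquad
\Delta=\sum_{l=0}^k\frac{m_l}{m_k}\sum_I\Delta_{l,I}.
\]
Labels of distinct $l$-blocks have independent first coordinates. So $\pp(Z^l_i=Z^l_j)\le(1-1/N_l)^{|i-j|}+1/q_l$, and $\ee\sum_s\mathrm{fr}_I(s)^2\le3/q_l$. Since $m_l/N_{l+1}\le1/q_l$, we get
\[
\ee\Delta\le\sum_{l\ge0}\big(q_l^{-1}+3\sqrt{3/q_l}\,\big)<0.001 .
\]

Take any two realizations of the construction, and mark the second with primes. On each interval $I$ of level $l$,
\[
\bar d(Z^{l+1},Z'^{\,l+1})\le\bar d(Z^l,Z'^{\,l})+\Delta_{l,I}+\Delta'_{l,I}.
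\]
This is clear unless neither realization has an $(l+1)$-cut in $I$ and their two labels of level $l+1$ differ. In that case the labels of level $l$ lie on the graphs of two distinct polynomials of degree at most $3$. These graphs share at most three points, so $Z^l$ and $Z'^{\,l}$ agree on a proportion at most $3\max_s\mathrm{fr}_I(s)$ of $I$. Averaging over $I$ and summing over $l$ gives, on $[0,m_k)$,
\begin{equation}\label{compare}
\bar d(Z^{k+1},Z'^{\,k+1})\le\bar d(Z^0,Z'^{\,0})+\Delta+\Delta'.
\end{equation}

Let $\chi$ be the indicator of a subset containing half of $S_{k+1}$, and let $\chi_t=\chi(Z_t^{k+1})$. Define
\[
F_k(w)=\min\Big(1,\ \inf\big\{\bar d(w,Z'^{\,0})+\Delta':\ \text{realizations with }\chi'_0=0\big\}\Big).
\]
If $\chi_0=0$, then $F_k(Z^0)\le\Delta$. Suppose that $\chi_0=1$ and $\chi_0'=0$. If either realization has a $(k+1)$-cut in $[0,m_k)$, then $\Delta+\Delta'\ge1$. Otherwise the left side of \eqref{compare} equals $1$. Hence $F_k(Z^0)\ge1-\Delta$. In all cases $|F_k(Z^0)-\chi_0|\le\Delta$.

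The Lipschitz property gives $\ee|\Psi_0-F_k(Z^0)|\le0.01$. Also $\pp(\chi_t\ne\chi_0)\le0.01$ for $0\le t<n$. Therefore $\frac1n\sum_t\Psi_t$ is within $0.021$ of $\chi_0$ in $L^1$. A fair bit is at $L^1$ distance at least $1/2$ from every constant, so the variance is at least $0.479^2>1/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $h$ from Lemma \ref{erasure}. Then choose $\ell$, and after it the $N_k$, as in Lemma \ref{secrecy}. By these two lemmas the observed system satisfies \eqref{exp}.

Let $V$ be an extension. Couple it with the construction, conditionally independently given $(x_j)$. By \eqref{reader}, \eqref{guess} and approximation in $L^1$, there are $r$ and a Lipschitz map $P$ into the probability vectors on $S_0$ such that
\begin{equation}\label{local}
P_j=P(V_{j-r},\dots,V_{j+r})\quad\text{satisfies}\quad\ee P_0(Z_0^0)>0.99 .
\end{equation}
The variable $\Psi_0$ of Lemma \ref{robust} is a function of $m_k+2r$ consecutive $V_j$. Replacing one $P_j$ by $P_j'$ changes it by at most $\|P_j-P_j'\|_1/m_k$. So $\Lip_j(\Psi_0)\le C/m_k$, and $\sum_j\Lip_j(\Psi_0)^2\to0$ as $k\to\infty$. But $\Var(\Psi_0)\ge1/5$, so $V$ violates the variance inequality.

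A Bernoulli system has an i.i.d.\ uniform sequence as an extension, and that sequence satisfies \eqref{exp}. Hence our system is not Bernoulli.

Finally, choose $P$ for $V=x$. By dominated convergence, \eqref{local} remains true for $V_j=x_j+\varepsilon'\xi_j$ when $\varepsilon'$ is small. The same argument then applies to these observations.
\end{proof}

\begin{coro}
Let $T$ have a horseshoe, let $\xi_0$ be standard Gaussian, and let $\varepsilon_0>0$. There are an invariant measure and a critical amplitude $\varepsilon_c\in(0,\varepsilon_0]$ such that the observed system satisfies the exponential inequality for all $\varepsilon>\varepsilon_c$ and violates it for all $\varepsilon<\varepsilon_c$.
\end{coro}

\begin{proof}
Raising the amplitude amounts to adding independent Gaussian noise. This preserves \eqref{exp}, as in \cite{Mal}: integrate out the added noise first, which does not increase the constants $\Lip_j(K)$. The good amplitudes therefore form a half-line. Apply Theorem \ref{main}(b) at amplitude $\varepsilon_0$.
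\end{proof}

\section{Partial converses}

\subsection{Expansive maps}

Call $T$ \textsl{exponentially expansive at scale $c$} if there are $A>0$ and $\lambda\in(0,1)$ such that, for any two-sided orbits $x,x'$ and any $r\ge0$,
\[
|x_j-x_j'|<c\ \text{ for all }|j|<r\quad\Longrightarrow\quad|x_0-x_0'|\le A\lambda^r .
\]
A diffeomorphism has this property on any compact hyperbolic set. The next result shows that (N3) cannot be dropped from Theorem \ref{main}.

\begin{prop}
Let $T$ be exponentially expansive at scale $c$, and assume that $|\xi_0|\le1$ and $2\varepsilon<c$. If the observed system satisfies \eqref{exp}, or \eqref{poly} with moment $q$, then the system satisfies the same inequality, with another constant.
\end{prop}

\begin{proof}
Let $y,y'$ be sequences uniformly within $\varepsilon$ of orbits $x,x'$. Wherever $|x_j-x_j'|\ge c$ we have $|y_j-y_j'|\ge c-2\varepsilon$. Considering such a $j$ with $|j|$ minimal, if there is one, we obtain
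\[
|x_0-x_0'|\le\frac{A}{c-2\varepsilon}\sum_j\lambda^{|j|}|y_j-y_j'| .
\]
So $x_0=\Theta(y)$ for a map $\Theta$ that is Lipschitz for this weighted distance. Extend it coordinatewise to a Lipschitz map on all bounded sequences.

Then $K(x_0,\dots,x_{n-1})=\widetilde K(y)$, where $\widetilde K(y)=K(\Theta(y),\dots,\Theta(\sigma^{n-1}y))$. We have $\Lip_i(\widetilde K)\le C\sum_j\lambda^{|i-j|}\Lip_j(K)$, so Young's inequality gives $\sum_i\Lip_i(\widetilde K)^2\le C\sum_j\Lip_j(K)^2$. Apply the hypothesis to $\widetilde K$ with the variables outside $[-N,N]$ set to zero. These functions converge uniformly to $\widetilde K$ on the possible observations as $N\to\infty$, and the result follows.
\end{proof}

\subsection{The Kolmogorov property}

From now on the i.i.d.\ noise has an arbitrary law. Let $\varphi$ be the characteristic function of $\varepsilon\xi_0$, and fix $\zeta_0>0$ such that $|\varphi(\zeta)|\ge1/2$ for $|\zeta|\le\zeta_0$.

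On a compact subset of a Euclidean space, the trigonometric polynomials with frequencies in any given ball around $0$ are uniformly dense in the continuous functions. Indeed, a measure that annihilates them has an entire Fourier transform vanishing on that ball.

Without noise, exponential concentration is known to have strong ergodic consequences, through the blowing-up property \cite{MaS}. A standard entropy argument shows that one of them survives the noise.

\begin{prop}\label{kolm}
If the observed system satisfies \eqref{exp} for some i.i.d.\ noise, then the system is Kolmogorov.
\end{prop}

\begin{proof}
Let $(\eta_j)$ be a binary factor of $(x_j)$ with zero entropy. Let $p_n$ be the law of $\eta=(\eta_0,\dots,\eta_{n-1})$. Take a bounded Lipschitz function $g$ of finitely many $y_j$, with mean zero. For $z\in\{0,1\}^n$ put $K_z=\sum_tz_tg(\sigma^ty)$. By \eqref{exp}, for all real $u$,
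\[
\ee\big(p_n(\eta)e^{uK_\eta}\big)\le\sum_zp_n(z)\,\ee\,e^{uK_z}\le e^{Cu^2n}.
\]
Jensen's inequality gives $un\,\ee(\eta_0g)\le H(p_n)+Cu^2n$, where $H$ is the Shannon entropy. Dividing by $n$, and letting $n\to\infty$ and then $u\to0^\pm$, we get $\ee(\eta_0g)=0$.

Apply this to the centered real and imaginary parts of $e^{i\sum\zeta_j\cdot y_j}$, with $|\zeta_j|\le\zeta_0$. After division by $\prod_j\varphi(\zeta_j)$, we find that $\eta_0$ is uncorrelated with $e^{i\sum\zeta_j\cdot x_j}$. By density, $\eta_0$ is independent of $(x_j)$, hence constant.
\end{proof}

In particular, the systems of Theorem \ref{main}(b) are Kolmogorov. One could hope that every Kolmogorov system becomes concentrated in suitable coordinates and under suitable noise. This is false.

\begin{thm}\label{nomask}
Let $T$ have a horseshoe. There is an invariant measure for which the system is Kolmogorov and has the following property. For every bounded extension $(V_j)$ and every i.i.d.\ noise independent of it, the process $Y_j=V_j+\varepsilon\xi_j$ violates the variance inequality.
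\end{thm}

\begin{proof}
Use the construction of Section \ref{hier} with $\ell=1$ and $N_{k+1}=2^{m_k^2}$.

Let $E$ be a tail event of $\omega$, and let $B_k$ be the $k$-block containing $0$. Given the heights, \eqref{rule} shows that the restriction of $\omega$ to $B_k$ is independent of its restriction to the complement of $B_{k+1}$, and hence of $E$. Since $B_k\uparrow\zz$, the conditional probability of $E$ given the heights is $0$ or $1$.

Changing finitely many heights only changes the subdivision of one block, and does not affect the conditional law of $\omega$ outside that block. By Kolmogorov's zero--one law, the conditional probability of $E$ is almost surely constant. So the tail of $\omega$ is trivial, and the system is Kolmogorov.

Now let $V$ be a bounded extension, and choose $r$ and $P$ as in \eqref{local}. We may assume that the coordinates of $P$ are real trigonometric polynomials with frequencies of norm at most $\zeta_0/(2r+1)$. To see this, mix $P$ with a little of the uniform vector, approximate all its coordinates but one uniformly on the relevant compact set, and let the last coordinate make the sum equal to $1$.

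Write $m=m_k$. The variables of Lemma \ref{robust} now have the form
\[
\Psi_t=\sum_\alpha c_\alpha\exp\Big(i\sum_{j=-r}^{m+r-1}\zeta_{\alpha,j}\cdot V_{t+j}\Big),
\qquad|\zeta_{\alpha,j}|\le\zeta_0,\quad\sum_\alpha|c_\alpha|\le C_1^m .
\]
Here and below the constants do not depend on $k$. Set
\[
g_t=\mathrm{Re}\sum_\alpha\frac{c_\alpha}{\prod_j\varphi(\zeta_{\alpha,j})}\exp\Big(i\sum_j\zeta_{\alpha,j}\cdot Y_{t+j}\Big).
\]
Then $\ee(g_t\mid V)=\Psi_t$ and $\Lip_j(g_t)\le C_2^m$. Take $n=N_{k+1}/128=2^{m^2-7}$. If $Y$ satisfied the variance inequality, Lemma \ref{robust} would give
\[
\frac15\le\Var\Big(\frac1n\sum_{t=0}^{n-1}\Psi_t\Big)\le\Var\Big(\frac1n\sum_{t=0}^{n-1}g_t\Big)
\le C(n+m+2r)\Big(\frac{(m+2r)C_2^m}{n}\Big)^2\le C_3^m\,2^{-m^2}.
\]
This is impossible for large $k$.
\end{proof}

\begin{rem}
Consider the systems that have an isomorphic bounded Euclidean process whose observations satisfy \eqref{exp} for some i.i.d.\ noise. This class is invariant under isomorphism and contains the Bernoulli systems. By Theorem \ref{main}(b), Proposition \ref{kolm} (whose proof applies to any bounded stationary process) and Theorem \ref{nomask}, it lies strictly between the Bernoulli class and the Kolmogorov class. We do not know an intrinsic description of it.
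\end{rem}

\end{document}
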